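\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Sop}{\mathcal{S}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\AAA}{\mathbf{A}}
\newcommand{\GGG}{\mathbf{G}}
\newcommand{\PPP}{\mathbf{P}}
\newcommand{\WWW}{\mathbf{W}}
\newcommand{\ZZZ}{\mathbf{Z}}

\title[A short convergence proof for convex approximations]{A short
  convergence proof for convex approximations of Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  This paper gives a short proof of Yee's theorem that convex
  approximations of the value functions of a finite horizon Markov
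  decision process converge uniformly on compact sets. Limits in the
  Bellman recursion are taken only at grid points, and one induction
  covers all the sampling schemes. The theorem needs a correction: a
  one-period example shows that it fails for some approximation
  operators allowed by its printed hypotheses. The proof gives a
  necessary and sufficient condition for convergence for every such
  operator. The condition holds automatically for tangent
  approximation and for linear interpolation.
\end{abstract}

\maketitle

\section{Introduction}

A Bellman recursion on a continuous state space can rarely be computed
exactly. Its expectations have to be replaced by finite sums, and its
functions by objects that can be stored. For problems with finitely
many actions and convex value functions, Yee \cite{yee} makes both
replacements, using a sampling of the disturbances and a convexity
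preserving operator attached to a grid. The main result there,
\cite[Theorem 7]{yee}, says that the computed value functions converge
uniformly on compact sets when the sampling and the grid are refined
together. The sampling may be Monte Carlo, a partition of vanishing
diameter, or local averaging. This extends the tangent scheme of Hinz
\cite{hinz} and draws on Hern\'andez-Lerma and Runggaldier \cite{hlr}.

The proof in \cite{yee} carries uniform convergence through every
operation in the recursion. It uses three sampling theorems, a
convergence theorem from Rockafellar's book \cite{rockafellar}, and a
closure lemma for sums, maxima and the approximation operator. The
present proof starts from the observation that the usual operators do
not change a function at a grid point. At such a point, the Bellman
step is a maximum of finitely many convergent sequences of numbers.
Convexity then turns convergence on the grid into uniform convergence,
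once per time step. The closure lemma is no longer needed, the
partition schemes become a single case, and the required form of
Rockafellar's theorem is proved directly from two inequalities. Apart
from elementary facts, only the theorems of L\'evy and Vitali are
quoted, and \cite{yee} uses both as well.

The theorem cannot be proved word for word, because as printed it is
false. It assumes that the operators converge on each fixed convex
function, whereas the recursion applies them to functions that vary
with the grid. The passage from one to the other is asserted in
\cite[Lemma 3]{yee}, and Section \ref{secExamples} refutes both that
lemma and the theorem. Theorem \ref{main} below keeps the whole class
of operators and determines exactly when the conclusion holds. It
holds for both operators used in \cite{yee}, and for every operator
for which that lemma is true. A smaller point is that the partitions
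used for local averaging are taken to be nested. The appeal to
L\'evy's theorem in \cite{yee} presupposes this, and the conclusion can
fail without it.

Several ingredients are borrowed. The backward induction and the
L\'evy--Vitali argument appear in \cite{yee}. Convergence along moving
sequences of states was used in dynamic programming by Langen
\cite{langen} and later by Kara and Y\"uksel \cite{kara}, and general
limit theorems for integrals like those in Lemma \ref{lemSample} are
given in \cite{langen,serfozo}. Keehan and Royset \cite{keehan} treat
unbounded costs by epi-convergence under equi-semicontinuity
conditions. Neither weak convergence of measures nor epi-convergence
is needed here. The use of exactness at trial points is familiar from
cutting plane methods; see \cite{glp}.

Sections \ref{secModel} and \ref{secApprox} recall the model and its
approximation. The whole proof is in Section \ref{secConv}. Section
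\ref{secExamples} gives the two counterexamples, and Section
\ref{secConclusion} comments on the scope of the argument.

\section{Markov decision process} \label{secModel}

The setting is that of \cite{yee}. A state is a pair
$(p,z)\in\PPP\times\ZZZ$, where $\PPP$ is finite and
$\ZZZ\subseteq\RR^d$ is open and convex. The action set $\AAA$ is
finite. Under action $a$ at time $t\in\{0,\dots,T-1\}$, the component
$p$ moves to $p'$ with probability $\alpha_{t+1}^{a,p,p'}$ and $z$
moves to $f_{t+1}(W^a_{t+1},z)$. Here $W^a_{t+1}$ is an integrable
random variable with values in $\WWW\subseteq\RR^{d'}$, and
$f_{t+1}:\WWW\times\ZZZ\to\ZZZ$ is measurable. Put
\[
  \Kop_t^a v(p,z)=\sum_{p'\in\PPP}\alpha_{t+1}^{a,p,p'}\,
  \EE\bigl[v(p',f_{t+1}(W^a_{t+1},z))\bigr].
\]
For rewards $r_t$ and scrap value $r_T$, the value functions are
\[
  v_T^*=r_T,\qquad
  v_t^*(p,z)=\max_{a\in\AAA}\bigl(r_t(p,z,a)+\Kop_t^a v_{t+1}^*(p,z)\bigr).
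\]
The following collects Assumptions 1--3 of \cite{yee}.

\begin{assumption} \label{assModel}
  The functions $r_t$, $r_T$ and $\Kop_t^av^*_{t+1}$ are well defined
  and finite. Each $f_{t+1}(w,z)$ is continuous in $w$. The rewards and
  the scrap value are convex in $z$, and each $\Kop_t^a$ preserves
  convexity in $z$.
\end{assumption}

It follows that $v_t^*$ and $\Kop_t^av^*_{t+1}$ are convex in $z$, and
hence continuous in $z$ on the open set $\ZZZ$.

\section{Approximation} \label{secApprox}

Let $\GGG^{(1)}\subset\GGG^{(2)}\subset\cdots$ be finite grids in
$\ZZZ$ whose union $\GGG$ is dense, and let $\Sop_m$ be the
approximation operator attached to $\GGG^{(m)}$. It acts on functions
of $z$, with $p$ and $a$ held fixed. The $n$th sampling of $W^a_{t+1}$
is a finitely supported probability measure $\mu^{a,(n)}_{t+1}$ on
$\WWW$. It defines
\[
  \Kop_t^{a,(n)} v(p,z)=\sum_{p'\in\PPP}\alpha_{t+1}^{a,p,p'}
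  \int v(p',f_{t+1}(w,z))\,\mu^{a,(n)}_{t+1}(dw).
\]
The modified value functions are $v_T^{(m,n)}=\Sop_m r_T$ and
\[
  v_t^{(m,n)}(p,z)=\max_{a\in\AAA}\bigl(\Sop_m r_t(p,z,a)
  +\Sop_m\Kop_t^{a,(n)}v_{t+1}^{(m,n)}(p,z)\bigr),\qquad t<T.
\]
The next assumption collects Assumptions 4 and 5 of \cite{yee}.

\begin{assumption} \label{assApprox}
  For each convex $h:\ZZZ\to\RR$, the functions $\Sop_mh:\ZZZ\to\RR$
  are convex and converge to $h$ pointwise on $\GGG$. Each
  $\Kop_t^{a,(n)}v_{t+1}^{(m,n)}$ is convex in $z$.
\end{assumption}

In particular every $v_t^{(m,n)}$ is convex in $z$. The change that
$\Sop_m$ makes to a single step of the recursion is the
\emph{residual}
\begin{equation} \label{residual}
  e_t^{(m,n)}(p,z)=v_t^{(m,n)}(p,z)-\max_{a\in\AAA}\bigl(r_t(p,z,a)
  +\Kop_t^{a,(n)}v_{t+1}^{(m,n)}(p,z)\bigr).
\end{equation}
It involves only the rewards and computed quantities.

\begin{defn}
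  The operators are \emph{interpolating} if $\Sop_mh=h$ on
  $\GGG^{(m)}$ for all $m$ and all convex $h$. They are \emph{stable}
  if $\Sop_{m_j}h_j\to h$ pointwise on $\GGG$ whenever $m_j\to\infty$
  and convex functions $h_j$ converge pointwise on $\GGG$ to a convex
  function $h$.
\end{defn}

The two schemes in \cite[Section 7]{yee} are the maximum of the
tangents at the grid points and linear interpolation between grid
points. By construction, both agree on the grid with the function they
approximate. By Lemma \ref{lemConvex} below, stability is the property
that \cite[Lemma 3]{yee} claims for all operators.

\section{Convergence} \label{secConv}

Fix any sequences $m_j\to\infty$ and $n_j\to\infty$, and write $v_t^j$
and $e_t^j$ for $v_t^{(m_j,n_j)}$ and $e_t^{(m_j,n_j)}$. The two limits
in \cite[Theorem 7]{yee} are the cases $n_j=j$ and $m_j=j$.

The first lemma is the case of \cite[Theorem 10.8]{rockafellar} in
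which the limit is known in advance. For this case, the simplex and
reflection arguments commonly used to prove continuity of a convex
function are enough.

\begin{lemma} \label{lemConvex}
  Let $h_j:\ZZZ\to\RR$ be convex and $h:\ZZZ\to\RR$ continuous. If
  $h_j\to h$ pointwise on $\GGG$, then $h_j\to h$ uniformly on compact
  subsets of $\ZZZ$.
\end{lemma}

\begin{proof}
  Let $z_j\to z$ in $\ZZZ$. Any open ball $B\subseteq\ZZZ$ about $z$
  contains a simplex with $z$ in its interior. After a small
  perturbation, its vertices $g_0,\dots,g_d$ lie in $\GGG$. For large
  $j$ the simplex contains $z_j$, so
  $h_j(z_j)\le\max_i h_j(g_i)$, and the right side tends to
  $\max_i h(g_i)\le\sup_B h$. Shrinking $B$ gives
  \begin{equation} \label{upper}
    \limsup_j h_j(z_j)\le h(z).
  \end{equation}
  For $g\in\GGG$ near $z$ and large $j$, convexity gives
  $h_j(z_j)\ge 2h_j(g)-h_j(2g-z_j)$. Applying \eqref{upper} to the
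  sequence $2g-z_j$ yields
  \[
    \liminf_j h_j(z_j)\ge 2h(g)-h(2g-z).
  \]
  Let $g\to z$ to obtain $h_j(z_j)-h(z_j)\to0$. The same holds along
  any subsequence of $(h_j)$. This proves the lemma, since failure of
  uniform convergence on a compact set would give $\varepsilon>0$ and
  a subsequence with $z_j\to z\in\ZZZ$ and
  $|h_j(z_j)-h(z_j)|\ge\varepsilon$.
\end{proof}

\subsection{Disturbance sampling}

For $t<T$, $a\in\AAA$, $p'\in\PPP$ and $g\in\GGG$, abbreviate
$W=W^a_{t+1}$ and $\mu_n=\mu^{a,(n)}_{t+1}$, and define continuous
functions on $\WWW$ by
\[
  \phi_j(w)=v^j_{t+1}(p',f_{t+1}(w,g)),\qquad
  \phi(w)=v^*_{t+1}(p',f_{t+1}(w,g)).
\]
Two types of sampling are considered. Each condition is required for
all $t,a,p',g$.
\begin{itemize}
\item[(M)] \emph{Monte Carlo.} The set $\WWW$ is compact, and $\mu_n$
  is the empirical measure of $n$ independent copies of $W$.
\item[(P)] \emph{Partition.} The measure $\mu_n$ is the law of a
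  $\WWW$-valued random variable $W^{(n)}$, and $W^{(n)}\to W$ almost
  surely. Either $\WWW$ is compact or $(\phi_j(W^{(n_j)}))_{j\in\NN}$
  is uniformly integrable.
\end{itemize}

Type (M) is the sampling of \cite[Theorem 3]{yee}. The other samplings
in that paper are of type (P). In \cite[Theorems 4 and 10]{yee},
$\WWW$ is compact and $W^{(n)}$ lies in the closure of the cell
containing $W$. Thus $\|W^{(n)}-W\|$ is at most the largest cell
diameter, which tends to zero. In \cite[Theorem 5]{yee}, the uniform
integrability is a hypothesis and $W^{(n)}=\EE[W\mid\sigma_n]$, where
the $\sigma$-algebras $\sigma_n$ of the nested partitions together
generate $\sigma(W)$. L\'evy's upward theorem
\cite[Section 14.2]{williams} states that, for integrable $W$ and
increasing $\sigma_n$, these variables converge almost surely to
$\EE[W\mid\sigma(\bigcup_n\sigma_n)]$, which here equals $W$.

Under (M), with probability one,
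\begin{equation} \label{lln}
  \int\phi\,d\mu_n\to\EE[\phi(W)]\qquad\text{for all }t,a,p',g.
\end{equation}
This is Cantelli's strong law. The difference of the two sides is an
average of $n$ independent centred variables bounded by a constant
$c$. Its fourth moment is at most $3c^4/n^2$, which is summable, and
there are only countably many $(t,a,p',g)$. The samples for different
$n$, $t$ and $a$ may therefore be reused or drawn afresh. From now on,
under (M), fix an outcome for which \eqref{lln} holds.

\begin{lemma} \label{lemSample}
  Assume {\rm(M)} or {\rm(P)}. If
  $v^j_{t+1}(p',\cdot)\to v^*_{t+1}(p',\cdot)$ uniformly on compact
  sets for every $p'$, then
  \[
    \Kop_t^{a,(n_j)}v^j_{t+1}(p,g)\to\Kop_t^av^*_{t+1}(p,g),
    \qquad a\in\AAA,\ p\in\PPP,\ g\in\GGG.
  \]
\end{lemma}

\begin{proof}
  As $\PPP$ is finite, it suffices to show that
  $\int\phi_j\,d\mu_{n_j}\to\EE[\phi(W)]$. The map $f_{t+1}(\cdot,g)$
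  sends compact sets to compact sets, so $\phi_j\to\phi$ uniformly on
  compact subsets of $\WWW$. Under (M) this gives
  $\int|\phi_j-\phi|\,d\mu_{n_j}\le\sup_\WWW|\phi_j-\phi|\to0$, and
  \eqref{lln} finishes the proof.

  Under (P), $\phi_j(W^{(n_j)})\to\phi(W)$ almost surely, because a
  convergent sequence together with its limit is compact. These
  variables are uniformly bounded if $\WWW$ is compact, so they are
  uniformly integrable in either case. Almost sure convergence and
  uniform integrability imply convergence of the means, by Vitali's
  theorem \cite[Section 13.7]{williams}.
\end{proof}

\subsection{Modified value functions}

Since the $v_t^j$ are convex in $z$, statement (i) below is the full
conclusion of \cite[Theorem 7]{yee}, and also of
\cite[Theorem 10]{yee}.

\begin{theorem} \label{main}
  Let Assumptions \ref{assModel} and \ref{assApprox} hold, let
  $m_j,n_j\to\infty$, and let the sampling be of type {\rm(M)} or
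  {\rm(P)}. The following are equivalent:
  \begin{itemize}
  \item[(i)] $v_t^{(m_j,n_j)}(p,\cdot)\to v_t^*(p,\cdot)$ uniformly on
    compact subsets of $\ZZZ$, for all $p\in\PPP$ and $t\le T$;
  \item[(ii)] $e_t^{(m_j,n_j)}(p,g)\to0$ for all $p\in\PPP$,
    $g\in\GGG$ and $t<T$.
  \end{itemize}
  Both hold if the operators are interpolating or, more generally,
  stable. Under {\rm(M)}, these assertions hold outside one null event
  that does not depend on the sequences $m_j,n_j$.
\end{theorem}

\begin{proof}
  Let $C_t$ denote the convergence in (i) at time $t$, for all $p$.
  Assumption \ref{assApprox} and Lemma \ref{lemConvex} give $C_T$.
  Suppose that $C_{t+1}$ holds. By Lemma \ref{lemSample}, the finite
  maximum in \eqref{residual} tends to $v_t^*(p,g)$ at each grid point
  $g$. That is,
  \[
    v_t^j(p,g)-e_t^j(p,g)\to v_t^*(p,g),\qquad p\in\PPP,\ g\in\GGG.
  \]
  By Lemma \ref{lemConvex}, $C_t$ therefore holds if and only if
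  $e_t^j\to0$ on $\PPP\times\GGG$. Backward induction proves the
  equivalence.

  For interpolating operators, $e_t^j(p,g)=0$ as soon as
  $g\in\GGG^{(m_j)}$, so (ii) holds. For stable operators, suppose
  $C_{t+1}$ and let $h_j$ be either $r_t(p,\cdot,a)$ or
  $\Kop_t^{a,(n_j)}v^j_{t+1}(p,\cdot)$. These functions are convex and
  converge on $\GGG$ to a convex function, in the second case by Lemma
  \ref{lemSample}. Hence $\Sop_{m_j}h_j-h_j\to0$ on $\GGG$. Thus
  $e_t^j\to0$ on $\PPP\times\GGG$, which gives $C_t$ and continues the
  induction.
\end{proof}

\section{Counterexamples} \label{secExamples}

This section justifies the two qualifications made in the
introduction, and is not used in the proof. In both examples $T=1$,
the sets $\PPP$ and $\AAA$ are singletons, $\ZZZ=\RR$, $r_0=0$, and $W$
is uniform on $\WWW=[0,1]$.

\subsection{An unstable operator}

Let $f_1(w,z)=z$ and $r_1=0$. Then $v_0^*=0$, and the true and sampled
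transition operators are the identity for every sampling. Put
$\chi_m(h)=1$ if $h$ is affine with slope $1/m$, and $\chi_m(h)=0$
otherwise. Define
\[
  \Sop_mh(z)=h(z)+\frac zm-\chi_m(h).
\]
For fixed $h$, the last term is nonzero for at most one $m$. So
Assumptions \ref{assModel} and \ref{assApprox} hold. However, for
every $n$,
\[
  v_1^{(m,n)}(z)=\frac zm,\qquad
  v_0^{(m,n)}(z)=\Sop_mr_0(z)+\Sop_mv_1^{(m,n)}(z)=\frac{3z}m-1,
\]
and the latter tends to $-1\ne v_0^*(z)$. This contradicts Lemma 3 and
Theorem 7 of \cite{yee} under each of the three samplings.

Adding the monotonicity of \cite[Assumption 6]{yee} would not help,
since these operators have it. Indeed, let $h\le h'$ be convex with
$\chi_m(h')=1$. Then $h-h'$ is convex and bounded above on $\RR$, hence
constant, so $\chi_m(h)=1$. Thus $h\le h'$ always implies
$\chi_m(h)\ge\chi_m(h')$, and so $\Sop_mh\le\Sop_mh'$.

\subsection{Partitions that are not nested}

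Let $f_1(w,z)=w$ and $r_1(z)=z^2$, and let $\Sop_m$ be the identity. For
even $n$, divide $[0,1]$ into $n$ equal intervals. For odd $n\ge3$, use
the cell $[0,\frac12)$ and $n-1$ equal subintervals of $[\frac12,1]$.
All these cells together generate the Borel sets, and the local
averages $W^{(n)}$ are bounded. The printed hypotheses of
\cite[Theorem 5]{yee} are therefore met. Yet for odd $n\geq3$,
\[
  v_0^*-v_0^{(m,n)}=\EE\bigl[(W-W^{(n)})^2\bigr]
  \ge\int_0^{1/2}\Bigl(w-\frac14\Bigr)^2dw=\frac1{96}.
\]

\section{Conclusion} \label{secConclusion}

Under either type of sampling, the modified value functions converge
exactly when their residuals tend to zero at each grid point. For
interpolating schemes these residuals are eventually zero. The proof
of the equivalence uses only that the $v_t^j$ are convex in $z$ and
that $v_T^j\to r_T$ on $\PPP\times\GGG$, and not the way in which they
were computed. It therefore also applies when the operators depend on
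time or are applied after the maximisation. The monotone lower and
upper bounds in \cite{yee} are separate results and have not been
treated here.

\end{document}
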